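# Accuracy of Approximate Solution Paths for Vast Portfolios with Gross Exposure Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Markowitz's risk minimization becomes workable for vast portfolios once the gross exposure is bounded by a constant $c$. Fan, Zhang and Yu (2008) proposed to approximate the solutions for all $c$ by one run of LARS, anchored at the optimal no-short-sale portfolio, and supported the approximation with numerical evidence. We determine its accuracy. In every market it delivers at least the fraction $(c-1)/(2c)$ of the attainable risk reduction, and it matches the optimal risk by exposure $2c+1$. Both constants are sharp, already with four assets. In large factor markets there is a phase transition at the exposure $c^*$ where factor risk can first be hedged away. Above $c^*$ the approximation is asymptotically exact, because its anchor is poorly diversified. Below $c^*$ we find its limit. For loadings that fill an ellipsoid whose center is off the principal axes, this limit is strictly suboptimal at every exposure in $(1,c^*)$ and drops discontinuously at $c^*$. The loss survives consistent covariance estimation. With symmetric loadings, anchoring at a single average stock removes it.

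## 1 Introduction

Markowitz (1952) cast portfolio selection as a quadratic program. With hundreds of assets, its solution takes large long and short positions (Green and Hollifield, 1992) and reacts strongly to estimation errors. Jagannathan and Ma (2003) explained why a ban on short sales helps. Fan, Zhang and Yu (2008), henceforth FZY, replaced the ban by the constraint $\|w\|_1\le c$. They proved that the constrained minimizer loses at most $2a_nc^2$ in variance, where $a_n$ is the largest entrywise error of the estimated covariance matrix.

That theorem concerns the exact minimizer, while most of the numerical results in FZY concern another portfolio. They compute the optimal no-short-sale portfolio, which we call the *anchor*, and modify it by trades of total size at most $d$. This is a LASSO problem, so LARS (Efron et al., 2004) solves it for all $d$ at once. Each $d$ is then converted into a gross exposure. How much is lost by this substitution?

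To see that the loss can be large, take two uncorrelated factors of unit variance and four assets with loadings
$$(1,0),\qquad (1.5,0),\qquad (1,1),\qquad (2.6,3).$$
The best no-short-sale portfolio is the first asset, with standard deviation 1. At exposure 2 the optimal portfolio holds 150% of the third asset and $-50\%$ of the fourth, and its standard deviation is $0.2$. The anchored portfolio of the same exposure has standard deviation $0.704$.

Several methods compute exact paths. They include the critical line algorithm of Markowitz (1956) and the homotopies of Brodie et al. (2009) and Gaines, Kim and Zhou (2018). Schmelzer and Hastie (2026) and Schmelzer (2026) develop the connection between portfolio paths and LASSO paths. The anchored path remains of interest because it describes a long-short overlay on an existing fund. Jacobs, Levy and Starer (1999) argued that long and short positions should be optimized jointly, and Lin et al. (2014) noted in compositional regression that the LASSO depends on the reference component. We know of no earlier bound on the loss of the anchored path. The small size of long-only portfolios in factor models, which plays a role below, was studied by Clarke, de Silva and Thorley (2011), Kercheval and Sowunmi (2026), and Gunther, Kercheval and Sowunmi (2026).

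We first find the sharp guarantee over all covariance matrices. We then explain when the approximation works. The anchored problem does not charge for the position in the anchor, so it is accurate when that position is unattractive for another reason. In a factor market, the reason is the idiosyncratic risk of an anchor with few holdings. That risk matters only after the factor risk has been hedged, which produces the phase transition.

## 2 Approximate solution paths with gross-exposure constraints

Let $R$ be the vector of returns of $p$ assets, with positive semidefinite covariance matrix $\Sigma$. Risk means the standard deviation $\sigma(w)=(w^T\Sigma w)^{1/2}$. For $c\ge1$, the optimal risk is
$$\sigma_{\rm opt}(c)=\min\{\sigma(w):\ \mathbf 1^Tw=1,\ \|w\|_1\le c\}.\tag{2.1}$$
Throughout, $s=(c-1)/2$ denotes the total short position allowed at exposure $c$.

### 2.1 Anchored paths

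An anchor is a portfolio $\pi\ge0$ with $\mathbf 1^T\pi=1$. A trade $v\in\mathbb R^p$ leaves the weight $t=1-\mathbf 1^Tv$ on the anchor and gives the portfolio $w=v+t\pi$. With $Y=\pi^TR$ we have $w^TR=Y-\sum_jv_j(Y-R_j)$. Hence
$$\rho(d)=\min_{\|v\|_1\le d}\sigma(v+t\pi)\tag{2.2}$$
is a LASSO problem, namely problem (3.3) of FZY. Let $v(d)$ be any minimizer of least $L_1$ norm, and let $t(d)$ and $w(d)$ correspond to it. Following FZY, we assign it the exposure
$$c(d)=\|v(d)\|_1+|t(d)|,$$
and we choose the least risky point among those with admissible exposure:
$$\sigma_{\rm app}(c)=\inf\{\rho(d):\ c(d)\le c\}.\tag{2.3}$$

The trade $v=w$ produces the portfolio $w$ itself. Therefore
$$\|v(d)\|_1\le\|w(d)\|_1\le c(d)\le1+2d,\qquad \rho(c)\le\sigma_{\rm opt}(c)\le\sigma_{\rm app}(c).\tag{2.4}$$
The bound $1+2d$ appears in FZY. The last two inequalities let a user bracket the optimal risk from the same LARS run.

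One could net opposite positions and use $\|w(d)\|_1$ in place of $c(d)$ in (2.3). We prove upper bounds with $c(d)$ and lower bounds with $\|w(d)\|_1$, so the theorems hold under either convention.

### 2.2 Risk approximations in the worst case

**Theorem 1.** *For every $\Sigma$, every anchor $\pi$, every $c\ge1$ and every $c'\in[1,2c+1]$,*
$$\sigma(\pi)-\sigma_{\rm app}(c')\ \ge\ \frac{c'-1}{2c}\,\{\sigma(\pi)-\sigma_{\rm opt}(c)\}.\tag{2.5}$$
*The constant is sharp. For $c>1$, $c'\in(1,2c+1]$ and $\varepsilon>0$, there is a positive definite $4\times4$ matrix $\Sigma$ for which the no-short-sale anchor gives $\sigma_{\rm opt}(c)<\sigma_{\rm opt}(1)$ and*
$$\frac{\sigma_{\rm opt}(1)-\sigma_{\rm app}(c')}{\sigma_{\rm opt}(1)-\sigma_{\rm opt}(c)}\le\frac{c'-1}{2c}+\varepsilon .$$
*When $c'=c$, the ratio $\sigma_{\rm opt}(c)/\sigma_{\rm opt}(1)$ can also be placed within $\varepsilon$ of any number in $(0,1)$.*

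For a 130/30 portfolio, $c=1.6$. The approximation is then guaranteed 18.75% of the available risk reduction and no more, and it may need a 260/160 portfolio to catch up. The last assertion shows that $\sigma_{\rm app}(c)/\sigma_{\rm opt}(c)$ is unbounded for every $c>1$.

The loss arises as follows. The optimal portfolio can rebuild its whole long side at no cost in exposure, while (2.2) charges for each purchase. Conversely, (2.2) charges nothing for adding to the anchor, although this uses exposure. The path can thus prefer a mediocre short sale to a good hedged trade.

Theorem 1 concerns (2.2) as written. If the predictors $Y-R_j$ are first standardized, as in Appendix B of FZY, no positive fraction is guaranteed. See the remark after the proof.

### 2.3 The role of diversification

Let $S$ be the support of the anchor and $N=|S|$.

**Theorem 2.** *For every $d\ge0$,*
$$c(d)\le d+2\sum_{j\in S}|w_j(d)|.\tag{2.6}$$
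*Consequently, if $\Sigma$ has smallest eigenvalue $\lambda_{\min}>0$, then*
$$\sigma_{\rm app}\Big(c+2\sqrt{N/\lambda_{\min}}\ \sigma_{\rm opt}(c)\Big)\le\sigma_{\rm opt}(c).$$

Equal weights on $M$ uncorrelated assets of variance $\lambda_{\min}$ have risk $\sqrt{\lambda_{\min}/M}$. When the optimal risk is of this size, the extra exposure is at most $2\sqrt{N/M}$. The approximation is therefore accurate whenever the anchor is much less diversified than the target.

## 3 Vast portfolios under a factor model

We now let $p\to\infty$ in the model $\Sigma=BB^T+D$, with a fixed number $k$ of standardized factors and diagonal $D$. The rows $b_j$ of $B$ fill a smooth, strictly convex body $\mathcal B\subset\mathbb R^k$ that excludes the origin. Condition 1 in the Appendix makes this precise. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^k$ and mark limiting quantities by a bar.

### 3.1 The limiting problem

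Portfolios of exposure at most $c$ have loadings in
$$\mathcal K_c=(1+s)\mathcal B-s\mathcal B.$$
Put $\bar\sigma_{\rm opt}(c)=\operatorname{dist}(0,\mathcal K_c)$. The *critical exposure* $c^*\in(1,\infty)$ is the smallest $c$ with $0\in\mathcal K_c$.

Let $y$ be the point of $\mathcal B$ nearest the origin. It is the limiting loading of the no-short-sale anchor. Purchases of size $\alpha$ and sales of size $\beta$ reach the set
$$\mathcal L_d=\{y+\alpha(u-y)-\beta(u'-y):\ u,u'\in\mathcal B,\ \alpha,\beta\ge0,\ \alpha+\beta\le d\}.\tag{3.1}$$
Let $x(d)$ be its point nearest the origin, let $\bar\rho(d)=|x(d)|$, and let $d^*$ be the first zero of $\bar\rho$. For $d\le d^*$, Lemma 1 shows that $x(d)$ determines $\alpha$ and $\beta$. We may thus define
$$\bar c(d)=d+|1-\alpha+\beta|,\qquad \bar\sigma_{\rm app}(c)=\min\{\bar\rho(d):\ d\le d^*,\ \bar c(d)\le c\},\quad 1\le c\le c^*.$$

**Theorem 3.** *Under Condition 1, $\sigma_{\rm opt}(c)\to\bar\sigma_{\rm opt}(c)$, and the no-short-sale anchor has $N=o(p)$.*

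*(a) If $c>c^*$, then $\sigma_{\rm opt}(c)\asymp p^{-1/2}$. For every anchor with $N=o(p)$,*
$$\sigma_{\rm app}(c)/\sigma_{\rm opt}(c)=1+O(N/p).$$

*(b) If $1<c<c^*$, the no-short-sale anchor gives*
$$\bar\sigma_{\rm app}(c)\le\liminf\sigma_{\rm app}(c)\le\limsup\sigma_{\rm app}(c)\le\bar\sigma_{\rm app}(c-).$$
*The same bounds hold in probability for the actual risk when the whole procedure is run on a positive semidefinite estimate $\hat\Sigma$ with $a_n=\|\hat\Sigma-\Sigma\|_\infty\to0$ in probability.*

Since $\bar\sigma_{\rm app}$ is monotone, part (b) identifies the limit at all but countably many $c$.

### 3.2 Risk approximations below the critical exposure

Whether this limit is optimal is a question about the shape of $\mathcal B$. Call the market *aligned* if the maximizer of $y^Tu$ over $u\in\mathcal B$ is a multiple of $y$. In an aligned market, the stocks with the highest beta on the anchor have the same factor mix as the anchor. Every one-factor market is aligned.

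For $c\le c^*$, let $\xi_c$ be the unit inner normal of $\mathcal K_c$ at its point nearest the origin. Call $c$ *neutral* if
$$\xi_c^Ty=\tfrac12\Big(\min_{u\in\mathcal B}\xi_c^Tu+\max_{u\in\mathcal B}\xi_c^Tu\Big).$$

**Theorem 4.** *Assume Condition 1.*

*(a) In an aligned market, $\bar\sigma_{\rm app}=\bar\sigma_{\rm opt}$ on $[1,c^*]$.*

*(b) In any other market, $\bar\sigma_{\rm app}(c)>\bar\sigma_{\rm opt}(c)$ at every $c\in(1,c^*]$ that is not neutral. No $c$ close to 1 is neutral.*

*(c) Let $\mathcal B=\{u:(u-m)^TC^{-1}(u-m)\le1\}$ with $C$ positive definite. Then no $c$ is neutral, and the market is aligned if and only if $m$ is an eigenvector of $C$.*

*(d) The jump $J=\bar\sigma_{\rm app}(c^*-)$ satisfies*
$$J\le\frac{c^*+1}{2c^*}\,\bar\sigma_{\rm opt}(1).$$
*For every $c>1$, there are two-factor markets with $c^*$ arbitrarily close to $c$ and $J/\bar\sigma_{\rm opt}(1)$ arbitrarily close to $(c+1)/(2c)$.*

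Consider an ellipsoid that is not aligned. The optimal risk decreases continuously to zero at $c^*$. The approximate risk stays above $J>0$ for all $c<c^*$, yet it is of order $p^{-1/2}$ for every $c>c^*$. By Theorem 3(b), its excess over the oracle risk remains when $a_n\to0$. The risk consistency that FZY prove for the exact minimizer therefore fails for the approximate one.

The jump comes from a fold in the path. Since $\bar\sigma_{\rm app}(c^*)>0$, we have $\bar c(d^*)>c^*$, and so $\bar c(d)>c^*$ for some $d<d^*\le c^*$. The proof of Theorem 3(a) gives $c(d')\le d'+o(1)$ for every $d'>c^*$. Thus the exposure first overshoots $c^*$ and then comes back, as the anchor is sold to remove its idiosyncratic risk. In particular $c(d)$ need not increase with $d$, contrary to a footnote in Section 3.3 of FZY.

### 3.3 Choice of the anchor

FZY also suggest anchoring at an index. We compare this with anchoring at one stock.

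**Theorem 5.** *Assume Condition 1, with $\mathcal B$ symmetric about a point $m$.*

*(a) If the anchor is a single stock whose loading tends to $m$, then $\sigma_{\rm app}(c)/\sigma_{\rm opt}(c)\to1$ for every $c>1$ other than $c^*$.*

*(b) If the anchor is equally weighted and Condition 2 holds, then for $1\le d<c^*$,*
$$\rho(d)\to\bar\sigma_{\rm opt}(d),\qquad \|w(d)\|_1\to d+1,\qquad c(d)\to d+1.$$

The two anchors have the same limiting loading and reach the same risks. The index is harmless to hold, so the path keeps all of it and wastes one unit of exposure. The single stock carries idiosyncratic risk, so the path sells it.

## 4 Comparison with the reported simulation studies

We report no new simulations. The design of FZY has unbounded normal loadings and unequal noise levels, so the following comparisons are only illustrations.

Truncate their loading distribution to a level ellipsoid that excludes the origin. By Theorem 4(c), the market is aligned exactly when $\mu_b$ is an eigenvector of $\mathrm{cov}_b\,\mathrm{cov}_f$. Their Table 1 gives
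$$\mu_b=(0.783,\,0.518,\,0.410)^T,\qquad \mathrm{cov}_b\,\mathrm{cov}_f\,\mu_b\approx(0.028,\,0.029,\,0.001)^T,$$
so it is not aligned. Their Table 4 lists a theoretical optimum of 3.27 at $c=2$, together with actual risks as low as 3.16. An exact computation would not allow this.

Their Tables 2 and 3, both for 200 stocks, show roughly the pattern of Theorem 5(b).

| $d$ | Actual risk, equally weighted anchor (sample covariance) | Listed optimum at $c=d$ | Short position | Short position in Theorem 5(b) |
|---|---|---|---|---|
| 1 | 7.35 | 7.35 | 48% | 50% |
| 2 | 4.27 | 4.46 | 130% | 100% |
| 3 | 3.18 | 3.07 | 156% | 150% |

## 5 Conclusion

The anchored path has a universal guarantee, but the sharp constant is small at the exposures used in practice. In large factor markets the path is reliable once the factors can be hedged. Below that exposure it generally has an error that more data cannot remove. There one should use an exact path algorithm, check the bracket (2.4), or, for symmetric loadings, anchor at an average stock. We have not determined the behavior exactly at $c^*$, or the effect of estimation error on the relative accuracy above it.

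## Appendix A: Conditions and Proofs

**Condition 1.** $\Sigma=BB^T+D$, where $B$ is $p\times k$ with $k$ fixed, and $D$ is diagonal with entries in $[\delta,1/\delta]$ for a fixed $\delta>0$. The rows $b_j$ lie in a fixed compact convex set $\mathcal B$ with nonempty interior and $0\notin\mathcal B$. The boundary of $\mathcal B$ contains no segment and has a unique supporting hyperplane at each point. The empirical distribution of the $b_j$ converges weakly to a law $\nu$ with support $\mathcal B$ and no atoms.

**Condition 2.** $D=\delta I$, and the assets form pairs $(j,j')$ with $b_j+b_{j'}=2m$.

We use without comment that $\rho$, $\sigma_{\rm opt}$, $\bar\rho$ and $\bar\sigma_{\rm opt}$ are convex and nonincreasing. The last two therefore decrease strictly until they vanish.

*Proof of Theorem 1.* Take $d=(c'-1)/2\le c$. By (2.4), $c(d)\le c'$. By convexity and (2.4),
$$\rho(d)\le(1-d/c)\,\rho(0)+(d/c)\,\rho(c)\le(1-d/c)\,\sigma(\pi)+(d/c)\,\sigma_{\rm opt}(c).$$
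This proves (2.5).

For sharpness, choose $G\in(0,1]$, $\gamma\in(G/c,G/s)$ and $H>0$. Let $\Sigma=BB^T$ with $b_j=(1,0)^T+q_j$, where
$$q_1=0,\qquad q_2=(\gamma,0)^T,\qquad q_3=(0,sH)^T,\qquad q_4=(G/s,\,(1+s)H)^T.$$
The example in the Introduction has $c=2$, $G=0.8$, $\gamma=0.5$ and $H=2$. The unique no-short-sale optimum is $\pi=e_1$, with risk 1. A portfolio with total short position $z$ has first loading at least $1-zG/s$, so
$$\sigma(w)\ge1-zG/s.\tag{A.1}$$
The portfolio $(1+s)e_3-se_4$ has loading $(1-G,0)^T$. Hence $\sigma_{\rm opt}(c)=1-G$.

Put $\tau=(G/s-\gamma)/\{(1+s)H\}$ and $\zeta=(1,-\tau)^T$. Then
$$\zeta^Tq_2=\zeta^Tq_4=\gamma,\qquad \zeta^Tq_3=-\frac{G-s\gamma}{1+s}\in(-\gamma,0).\tag{A.2}$$
A trade $v$ gives the loading $x=b_1+\sum_jv_jq_j$. Thus $\zeta^Tx\ge1-\gamma\|v\|_1$, with equality exactly when $v_1=v_3=0$ and $v_2,v_4\le0$. In particular $\rho(d)\ge(1-\gamma d)/|\zeta|$.

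Let $d_1=\tau/\{(1+s)H+\tau G/s\}$, which is less than $s/G<1/\gamma$. The trade $-d_1e_4$ gives a positive multiple of $\zeta$, and the trade $-e_2/\gamma$ gives zero. Their convex combinations show that
$$\rho(d)=(1-\gamma d)/|\zeta|\qquad\text{for } d_1\le d\le1/\gamma .$$
In this range every minimizer is an equality case. It consists of short sales of total size $d$ in assets 2 and 4, so $\|w\|_1=1+2d$.

Now put $s'=(c'-1)/2$ and take $G<1$ with $s/G>s'$. If $c'=c$, every $G<1$ qualifies. Suppose that $v$ solves (2.2) for $d=\|v\|_1$ and that $\|w\|_1\le c'$. By (A.1) its risk is positive, so $d<1/\gamma$. Either $d<d_1$ or $1+2d\le c'$. In both cases
$$\sigma(w)\ge\{1-\gamma\max(s',d_1)\}/|\zeta|.\tag{A.3}$$
As $H\to\infty$ and $\gamma\downarrow G/c$, the right side tends to $1-Gs'/c$. This gives the stated ratio.

Finally, replace $\Sigma$ by $\Sigma+\eta I$ and let $\eta\downarrow0$. The optimal risks converge, and the anchor tends to $e_1$ by uniqueness. Path points with $\|w\|_1\le c'$ have $\|v\|_1\le c'$ by (2.4). Any limit $v$ of such points solves the unperturbed problem for $d=\|v\|_1$, and its portfolio has $\|w\|_1\le c'$. So (A.3) holds up to $o(1)$ for these positive definite matrices. ∎

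*Remark.* Standardizing the predictors changes the constraint to $\sum_j|q_j||v_j|\le d$. In the market above, only $q_2$ is parallel to $b_1$, so the path shorts asset 2 alone. Its risk at exposure $c$ is $1-\gamma s$. The identity $\sigma_{\rm opt}(c)=1-G$ holds for all $\gamma\in(0,G/s)$, so the fraction achieved tends to zero with $\gamma$.

*Proof of Theorem 2.* By (2.4), $\|w-t\pi\|_1\le\|w\|_1$ on the path. The coordinates outside $S$ contribute equally to both sides. Hence
$$|t|-\|w_S\|_1\le\|w_S-t\pi_S\|_1\le\|w_S\|_1,$$
which gives (2.6). For the second claim, take $d=c$ and use $\|w_S\|_1\le\sqrt N\|w\|_2\le\sqrt{N/\lambda_{\min}}\,\rho(c)$ together with $\rho(c)\le\sigma_{\rm opt}(c)$. ∎

For the remaining proofs, note that a point represented as in (3.1) equals $ty+\alpha u-\beta u'$ with $t=1-\alpha+\beta$. It lies in $\mathcal K_{\alpha+\beta+|t|}$. It follows that
$$\mathcal K_c\subset\mathcal L_c,\qquad \mathcal L_d\subset\mathcal K_{1+2d},\qquad (c^*-1)/2\le d^*\le c^*.$$
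An inner normal of $\mathcal K_c$ at $(1+s)u-su'$ is an inner normal of $\mathcal B$ at $u$. The unit normal $\xi_c$ is therefore unique, including at $c=c^*$.

**Lemma 1.** *Let $0<d\le d^*$. Let $\xi$ be an inner normal of $\mathcal L_d$ at $x(d)$, and put $\lambda=\max_{u\in\mathcal B}|\xi^T(u-y)|$. Every representation (3.1) of $x(d)$ satisfies $\alpha+\beta=d$ and*
$$\alpha>0\ \Rightarrow\ \xi^T(u-y)=-\lambda,\qquad \beta>0\ \Rightarrow\ \xi^T(u'-y)=\lambda.\tag{A.4}$$
*The pair $(\alpha,\beta)$ is unique and is continuous on $[0,d^*]$.*

*Proof.* We have $\mathcal L_d=y+d\mathcal M$, where $\mathcal M$ is the convex hull of $\pm(\mathcal B-y)$ and is a neighborhood of zero. So $x(d)$ is a boundary point of $\mathcal L_d$, $\lambda>0$, and $\xi^T(x(d)-y)=-d\lambda$. This forces $\alpha+\beta=d$ and (A.4).

By strict convexity, the points $u$ and $u'$ in (A.4) are unique. If two different pairs occurred, one would have $\alpha>0$ and the other $\beta>0$, so $u\ne u'$. Subtracting the two representations would give $y=(u+u')/2$. This is impossible because $y$ is an extreme point of $\mathcal B$. Continuity follows from uniqueness and compactness. ∎

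*Proof of Theorem 3.* Steps 1 to 3 allow any deterministic sequence of positive semidefinite $\hat\Sigma$ with $a_n\to0$, including $\hat\Sigma=\Sigma$. Random estimates are covered by passing to almost surely convergent subsequences. Uniformly over bounded $\|w\|_1$,
$$w^T\hat\Sigma w=|B^Tw|^2+w^TDw+o(1).\tag{A.5}$$

*Step 1: the anchor.* Each neighborhood of a point $u\in\mathcal B$ contains a positive fraction of the loadings. Equal weights on slowly shrinking neighborhoods give long-only portfolios $\pi^u$ with $B^T\pi^u\to u$ and $\|\pi^u\|_2\to0$. Combining two of them shows that $\sigma_{\rm opt}(c)\to\bar\sigma_{\rm opt}(c)$.

Likewise, the no-short-sale anchor satisfies $|B^T\pi|^2+\pi^TD\pi\to|y|^2$. Since $|u-y|^2\le|u|^2-|y|^2$ on $\mathcal B$, we get $B^T\pi\to y$ and $\|\pi\|_2\to0$.

For $j\in S$, optimality gives $(\hat\Sigma\pi)_j=\pi^T\hat\Sigma\pi$. Hence $b_j^Ty\le|y|^2+o(1)$ uniformly in $j\in S$, and strict convexity gives
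$$\max_{j\in S}|b_j-y|\to0.\tag{A.6}$$
Since $\nu$ has no atom at $y$, it follows that $N=o(p)$.

*Step 2: limits of path points.* Take path points with bounded $\|v\|_1$. Pass to a subsequence along which $\|v^+\|_1\to\alpha$, $\|v^-\|_1\to\beta$ and $B^Tw\to x$, and put $d=\alpha+\beta$. Then $x$ has a representation (3.1) with this pair.

Each path point is optimal for the budget $\|v\|_1$. Comparing it with trades of the form $\alpha'\pi^u-\beta'\pi^{u'}$, and using the continuity of $\bar\rho$, gives $\limsup\sigma(w)\le\bar\rho(d)$. By (A.5), $x=x(d)$ and $\sigma(w)\to\bar\rho(d)$.

Suppose $x\ne0$, so that $d<d^*$. Lemma 1 shows that the assigned exposure $\|v\|_1+|t|$ tends to $\bar c(d)$. Moreover $\|v_S\|_1\to0$. Otherwise, by (A.6), deleting the trades in $S$ would represent $x$ with a smaller budget, contradicting Lemma 1. Since
$$0\le\|v\|_1+|t|-\|w\|_1\le2\|v_S\|_1,$$
we also have $\|w\|_1\to\bar c(d)$.

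*Step 3: part (b).* Path points with $\|w\|_1\le c<c^*$ have $\|v\|_1\le c$. Their limiting loadings lie in $\mathcal K_c$ and so are nonzero. Step 2 then gives the lower bound.

For the upper bound, fix $c'<c$ and let $d$ attain $\bar\sigma_{\rm app}(c')$. Then $d<d^*$. The comparison in Step 2 gives $\limsup\rho(d)\le\bar\rho(d)$. Since $\bar\rho$ decreases strictly, this forces $\|v(d)\|_1\to d$. Thus $c(d)\to\bar c(d)<c$, and $\limsup\sigma_{\rm app}(c)\le\bar\sigma_{\rm app}(c')$. Let $c'\uparrow c$. Estimated and actual variances differ by at most $a_nc^2$, so the bounds apply to the actual risk.

*Step 4: part (a).* Now $\hat\Sigma=\Sigma$. Fix $c^*<c_1<c_2<c$. Since
$$\mathcal K_{c_1}=\mathcal K_{c^*}+\tfrac12(c_1-c^*)(\mathcal B-\mathcal B),$$
the origin is interior to a simplex with vertices in $\mathcal K_{c_1}$. Approximate each vertex by a long and a short leg, each equally weighted on a small fixed neighborhood in $\mathcal B$. For large $p$, a convex combination of these portfolios has zero loading, exposure at most $c_1$, and $\|w\|_2=O(p^{-1/2})$. Thus $\sigma_{\rm opt}(c_1)=O(p^{-1/2})$. Also $\sigma_{\rm opt}(c)\ge(\delta/p)^{1/2}$.

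For $d\in[c_2,c]$, write $w=w(d)$, $x=B^Tw$ and $\mu=\pi^T\Sigma w$, and put $\lambda=\max_j|(\Sigma w)_j-\mu|$. The gradient $g$ of the variance with respect to $v$ has entries $2\{(\Sigma w)_j-\mu\}$, and optimality gives $g^Tv(d)=-2\lambda d$. By convexity,
$$\rho(c_1)^2\ge\rho(d)^2+g^T\{v(c_1)-v(d)\}\ge2\lambda(d-c_1).$$
Hence $\lambda=O(1/p)$, uniformly in $d$. We also have
$$|D_{jj}w_j+b_j^Tx-\mu|\le\lambda,\qquad \|Dw\|_2^2=O(1/p).$$
It follows that $p^{-1}\sum_j(b_j^Tx-\mu)^2=O(p^{-2})$. The second moment matrix of the vectors $(1,b_j^T)^T$ has a positive definite limit, so $|x|+|\mu|=O(1/p)$. Therefore $\|w\|_\infty=O(1/p)$.

By Theorem 2, $c(d)\le d+\eta$ on $[c_2,c]$, with $\eta=O(N/p)\to0$. Taking $d=c-\eta$ and using convexity,
$$\sigma_{\rm app}(c)\le\sigma_{\rm opt}(c-\eta)\le\sigma_{\rm opt}(c)+\frac{\eta}{c-c_1}\,\sigma_{\rm opt}(c_1).$$
Dividing by $\sigma_{\rm opt}(c)$ completes the proof. ∎

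*Proof of Theorem 4.* Since $x(d)\in\mathcal K_{\bar c(d)}$, we always have $\bar\sigma_{\rm app}\ge\bar\sigma_{\rm opt}$.

(a) Let $\kappa y$, with $\kappa>1$, maximize $y^Tu$ over $\mathcal B$. The point $(1+s-s\kappa)y$ minimizes $y^Tx$ over $\mathcal K_c$. It is therefore the nearest point to the origin as long as its coefficient is nonnegative, that is, for $c\le c^*$. It belongs to $\mathcal L_s$, and $\bar c(s)\le1+2s=c$. This proves (a).

(b) Suppose that $\bar\sigma_{\rm app}(c)=\bar\sigma_{\rm opt}(c)$ for some $c\in(1,c^*]$, and let $d$ attain the minimum. Then $x(d)$ is the nearest point of $\mathcal K_c$. Since $\bar\sigma_{\rm opt}$ decreases strictly, $\bar c(d)=c$. Write $\xi=\xi_c$, and let $\ell$ and $h$ be the minimum and maximum of $\xi^Tu$ over $\mathcal B$. Then
$$\xi^T(ty+\alpha u-\beta u')=(1+s)\ell-sh\ge0.\tag{A.7}$$

If $t>0$, then $\beta=s$ and $t+\alpha=1+s$. So (A.7) forces $\xi^Ty=\ell$ and $\xi^Tu'=h$, and it forces $u=y$ if $\alpha>0$. Uniqueness of the supporting hyperplane at $y$ gives $\xi=y/|y|$. Now $x(d)=(1+s)y-su'$ is a multiple of $\xi$, so $u'$ is a multiple of $y$. The market is aligned.

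If $t<0$, then $\alpha=1+s$ and $\beta+|t|=s$. So (A.7) forces $\xi^Ty=h$, and hence $\xi=-y/|y|$. But $y\in\mathcal K_c$ implies $\xi^Ty\ge0$, a contradiction.

If $t=0$, then $d=c$ and $\alpha,\beta>0$. Since $\mathcal K_c\subset\mathcal L_c$, a unit inner normal of $\mathcal L_c$ at $x(d)$ must equal $\xi$. By (A.4), $\xi^Ty-\ell=h-\xi^Ty$, so $c$ is neutral.

Finally, $\xi_c\to y/|y|$ as $c\downarrow1$. Hence $\xi_c^Ty-\ell\to0$, while $h-\ell$ stays bounded away from zero. No $c$ near 1 is neutral.

(c) Here $\mathcal K_c=m+c(\mathcal B-m)$. For $c<c^*$, its nearest point is $(I+\kappa_cC)^{-1}m$ for some $\kappa_c>0$. At $c^*$ the inner normal is a positive multiple of $C^{-1}m$. Also $y=(I+\kappa_1C)^{-1}m$, so $m-y=\kappa_1Cy$. Diagonalizing $C$ shows that
$$\xi_c^T(m-y)=\kappa_1\,\xi_c^TCy>0\qquad\text{for } 1\le c\le c^*.$$
The midpoint of $\ell$ and $h$ is $\xi_c^Tm$, so no $c$ is neutral.

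The maximizer of $y^Tu$ is $2m-y$. It is a multiple of $y$ exactly when $Cy$ is, which happens exactly when $m$ is an eigenvector of $C$.

(d) For $c<c^*$, we have $\bar\sigma_{\rm app}(c)\le\bar\rho(s)\le(1-s/c^*)|y|$, because $\bar\rho$ is convex and $\bar\rho(c^*)=0$. Letting $c\uparrow c^*$ gives the bound.

For sharpness, take the polygon spanned by the four loadings in the proof of Theorem 1, with $G=1$. It has $y=b_1$, $c^*=c$ and $d^*=1/\gamma$. By (A.2), every representation of $x(d)$ with $d_1\le d\le d^*$ has $\alpha=0$ and $\beta=d$. So every optimal representation with $d\le d^*$ and exposure at most $c$ has risk at least $\{1-\gamma\max(s,d_1)\}/|\zeta|$.

Approximate the polygon in Hausdorff distance by smooth, strictly convex bodies (Schneider, 2014). Since the polygon has nonempty interior, $y$, $c^*$ and $d^*$ converge, and limits of optimal representations are optimal. The lower bound therefore holds for $\bar\sigma_{\rm app}(c^*)$, and hence for $J$, up to $o(1)$. It tends to $1-s/c=(c+1)/(2c)$ as $H\to\infty$ and $\gamma\downarrow1/c$. ∎

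*Proof of Theorem 5.* Write $\mathcal B=m+E$ with $E=-E$, so that $\mathcal K_c=m+cE$.

(a) For $c>c^*$, apply Theorem 3(a) with $N=1$. For $c<c^*$, fix $d\in(1,c)$ and let $i$ be the anchor. The loading of $w=w(d)$ is $b_i+\sum_jv_j(b_j-b_i)$, which lies within $o(1)$ of $m+dE$. Hence $|B^Tw|\ge\bar\sigma_{\rm opt}(d)-o(1)$.

On the other hand, $\sigma(w)\le\sigma_{\rm opt}(d)\to\bar\sigma_{\rm opt}(d)$. So $w^TDw\to0$, and in particular $w_i\to0$. By Theorem 2, $c(d)\le c$ for large $p$. Thus $\limsup\sigma_{\rm app}(c)\le\bar\sigma_{\rm opt}(d)$. Let $d\uparrow c$.

(b) The map $w_j\mapsto2/p-w_{j'}$ preserves $\mathbf 1^Tw=1$, the loading $B^Tw$, the norm $\|w\|_2$, and the set of portfolios feasible in (2.2). It therefore fixes the unique optimal portfolio $w=w(d)$. The convex function $t\mapsto\|w-t\pi\|_1$ is then symmetric about 1, so $z=w-\pi$ satisfies $\|z\|_1\le d$. Consequently
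$$B^Tw=m+\sum_jz_j(b_j-m)\in m+dE.$$
As in (a), $\rho(d)\to\bar\sigma_{\rm opt}(d)$, and $B^Tw$ tends to the nearest point of $m+dE$.

Put $h_0=\max_{e\in E}\xi_d^Te$. Then $\sum_jz_j\,\xi_d^T(b_j-m)\to-dh_0$. This implies $\|z\|_1\to d$. It also implies that, for every $\varepsilon>0$, the mass of $|z|$ outside
$$I_\varepsilon=\{j:\ |\xi_d^T(b_j-m)|\ge h_0-\varepsilon\}$$
tends to zero. By strict convexity and the absence of atoms, $\limsup_p|I_\varepsilon|/p\to0$ as $\varepsilon\downarrow0$. Hence $\|z+r\pi\|_1=d+|r|+o(1)$, uniformly for bounded $r$.

Taking $r=1$ gives $\|w\|_1\to d+1$. Taking $r=1-t(d)$ and using $\|v(d)\|_1\le d$ gives $t(d)\to1$, and so $c(d)\to d+1$. ∎
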